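# EXPONENTIAL LOWER BOUNDS FOR BICRITERION QUASI-CONCAVE MAXIMISATION WITH MULTIPLIERS COMPUTED FROM FEW POINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Prasad, Aneja and Nair maximise an increasing quasi-concave function $g(c_1x,c_2x)$ on a polytope by solving linear programs with objectives $(c_1+\lambda c_2)x$. Each multiplier $\lambda$ is computed from two criterion vectors found earlier. We show that their algorithm can need exponentially many programs in the dimension, and that a better formula for $\lambda$ cannot repair this. Let $N$ bound the dimensions and the number of non-zero coefficients, which are real numbers of unrestricted length. Suppose $g$ is smooth and its gradient is not of constant direction. If each multiplier comes from one of finitely many Borel formulas in at most $w\le\kappa N$ earlier criterion vectors, exact solution needs $2^{\kappa N/\sqrt w}$ programs in the worst case, where $\kappa>0$ is absolute. With $w=N$ and unrestricted auxiliary computation, $O(N^3)$ programs suffice.

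## 1. Introduction

Let $g(z_1,z_2)$ be quasi-concave and twice continuously differentiable on an open convex set $U$, with positive partial derivatives. Let $K=\{x:Ax=b,\ x\ge0\}$ be non-empty and bounded, and suppose $Z=\{(c_1x,c_2x):x\in K\}\subset U$. We study the problem

$$\text{Maximise } g(z)\quad\text{subject to } z\in Z. \tag{P}$$

The data are real. The *size* of an instance is the largest of the number of variables, the number of equations, and the number of non-zero entries in $A,b,c_1,c_2$.

Let $L(\lambda)$ be the problem of maximising $z_1+\lambda z_2$ on $Z$, where $L(\infty)$ maximises $z_2$. A *call* with multiplier $\lambda\in[0,\infty]$ returns an efficient extreme point of $Z$ that is optimal for $L(\lambda)$. If there are two such points, either may be returned. A sequence of calls *solves* (P) when the convex hull of the returned points contains an optimal solution.

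Put $\alpha=(\partial g/\partial z_2)/(\partial g/\partial z_1)$. Quasi-concavity gives

$$\nabla g(z)\cdot(z'-z)<0\ \Rightarrow\ g(z')<g(z), \tag{1}$$

and by continuity the same holds with both inequalities weak. Thus a point $z$ that is optimal for $L(\alpha(z))$ is optimal for (P). In particular, one call is enough when $\alpha$ is constant.

Geoffrion [7] solves (P) by walking along the efficient frontier, and such parametric walks can be exponentially long (Murty [14]). Algorithm 1 of Prasad, Aneja and Nair [16] instead keeps two points $z,z'$ and calls with their *chord multiplier* $(z_1-z_1')/(z_2'-z_2)$. Its authors regard this as bisection and expect it to outperform the walk. To see how far the approach can be improved, we allow much more general rules.

A *formula* is a Borel function of a fixed number of points of $R^2$, possibly none, with values in $[0,\infty]$. A *$w$-point method* is given $g$ and a bound $N$ on the size. For each $N$ and $t$ it has a finite set of formulas with at most $w$ arguments. Its $t$-th multiplier must be the value of one of these at points returned earlier. **The choice of the formula and of its arguments is unrestricted.** It may depend on the whole history, or even on the data. Some examples follow.

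- Algorithm 1 of [16] is a 2-point method.
- So is column generation, which calls with the value of $\alpha$ at the best point in the convex hull of all returned points.
- Dinkelbach's method [6] for a ratio such as $z_2/(1-z_1)$ is a 1-point method.
- Repeated halving of a fixed interval of values of $\lambda$, $\log\lambda$ or $\arctan\lambda$ is a 0-point method.
- Fitting a curve through $w$ returned points and using its optimal multiplier is a $w$-point method.

In Section 2, we assume that $\alpha$ is not constant and prove that every $w$-point method with $1\le w\le\kappa N$ needs more than $2^{\kappa N/\sqrt w}$ calls on some instance of size at most $N$. The bound is $2^{\Omega(N)}$ for fixed $w$, and is still $2^{\Omega(\sqrt N)}$ at the top of the range. As a special case we give explicit integer instances on which Algorithm 1 of [16] visits all of exponentially many efficient extreme points, although the optimum is on the first edge of the frontier.

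In Section 3, we give an $N$-point method that makes $O(N^3)$ calls, with no bound on the work between calls. So the number of points a formula must combine to make the number of calls polynomial is $\Theta(N)$.

Earlier bounds that are independent of the lengths of the coefficients are upper bounds for special structures. Radzik [17] obtained one for Dinkelbach's method on 0-1 problems, and Jüttner [10] for the chord rule on such problems. Dadush, Koh, Natura and Végh [4] obtained stronger bounds for a look-ahead version of Dinkelbach's method. The closest lower bounds are those of Daskalakis, Diakonikolas and Yannakakis [5]. They concern approximation of the whole frontier and are expressed in terms of the accuracy. We know of no earlier lower bound that is superpolynomial in the size of the linear program, even for the chord rule alone.

## 2. Lower Bound for Methods Using Few Points

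In this section, we describe a polygon with exponentially many vertices by a small linear system. Its slopes approach the optimal slope through exponentially many scales. Each vertex is perturbed on its own scale, so that no $w$ vertices disclose the finer scales.

Fix an integer $p\ge1$ and put $M=2^p$. For $i=\sum b_l2^l$ with $b_l\in\{0,1\}$, let $\tau(i)=\sum b_l3^l$. The function $\tau$ is strictly increasing.

### Preliminary Results

For a sequence $Y_0,\dots,Y_{M-1}$ and $0\le j\le M-2$, put

$$s_j=(Y_{j+1}-Y_j)/2^j,\qquad r_j=Y_{j+1}-2Y_j .$$

Then $s_ju-r_jt$ is the unique linear form in $(t,u)$ with value $Y_j$ at $(1,2^j)$ and value $Y_{j+1}$ at $(1,2^{j+1})$. We say that a convex cone $C\subset R^3$ *carries* the sequence if

(a) $(1,2^i,Y_i)\in C$ for all $i$, and

(b) every $(t,u,y)\in C$ satisfies $0\le t\le u\le2^{M-1}t$ and $y\ge s_ju-r_jt$ for all $j$.

For a point of such a cone, $(t,u)$ is a non-negative combination of two consecutive vectors $(1,2^j)$, $(1,2^{j+1})$. Moreover, $y$ is at least the same combination of $Y_j,Y_{j+1}$.

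The first lemma doubles the number of vertices while using only one copy of the previous system. Ben-Tal and Nemirovski [3] and Kaibel and Pashkovich [11] achieve such a saving by reflections. Here it comes from a separation of scales.

**LEMMA 1.** *Let $\mu\ge1$ and $\Gamma\ge(4\mu)^M$. The sequence $Y_i=\mu^i\Gamma^{\tau(i)}$ is carried by a cone $C(\mu,\Gamma)$ on which $t\le y\le Y_{M-1}t$. This cone is the projection of a homogeneous linear system in non-negative variables, with $O(p)$ variables, constraints and non-zero coefficients. The solutions of the system with $t\le1$ form a bounded set.*

*Proof.* We have $Y_0=1$ and $Y_{j+1}\ge16Y_j$. So $r_j>0$, and the slopes $s_j$ are positive and increasing. Hence each form

$$E_j(t,u,y)=y-s_ju+r_jt$$

is non-negative at all the points $(1,2^i,Y_i)$.

Put $P_l=2^{2^l}$ and $R_l=Y_{2^l-1}$ for $l\le p$, and $\Lambda_l=Y_{2^l}$ for $l<p$. Then $Y_{2^l+i}=\Lambda_lY_i$ for $i<2^l$. Since $\tau(2^l)=2\tau(2^l-1)+1$, we have

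$$\Lambda_l/R_l^2=\Gamma\mu^{2-2^l}\ge4^M\ge2P_l^2\qquad(l<p). \tag{2}$$

Define

$$T_l(t,u,y)=(t,P_lu,\Lambda_ly),\qquad O_l=\{(t,u,y):0\le t\le u\le P_lt/2,\ \ t\le y\le R_lt\}.$$

Both $O_l$ and $T_lO_l$ lie in $O_{l+1}$. Let $C_0=O_0$ and

$$C_{l+1}=\{v+T_lv':\ v,v'\in O_l,\ \ v+2R_lv'\in C_l,\ \ E_{2^l-1}(v+T_lv')\ge0\}.$$

Then $C_l\subset O_l$. Each step adds a bounded number of variables, constraints and coefficients. A bound on the first coordinate of $v+T_lv'$ bounds $v$, $v'$ and $v+2R_lv'$, which gives the last assertion of the lemma.

We prove by induction that $C_l$ contains $(1,2^i,Y_i)$ for $i<2^l$, and that $E_j\ge0$ on $C_l$ for $j\le2^l-2$. This is clear for $l=0$. The points required in $C_{l+1}$ are obtained by taking $v'=0$ or $v=0$.

For the inequalities, drop the subscript $l$, fix $j\le2^l-2$ and put $j'=2^l+j$. Then

$$s_j,r_j\le R,\qquad s_{j'}=\Lambda s_j/P,\qquad r_{j'}=\Lambda r_j,\qquad r_j-s_j/2\ge(Y_{j+1}-3Y_j)/2\ge1 .$$

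For any $v=(t,u,y)\in O_l$ we have $E_j(v)\le2Rt$. Using (2), we get

$$E_j(Tv)\ge(\Lambda-RP^2/2)\,t\ge4R^2t\ge2R\,E_j(v),$$

$$E_{j'}(v)\ge\Lambda(r_j-s_j/2)\,t\ge\Lambda t\ge\frac{\Lambda}{2R}E_j(v),\qquad E_{j'}(Tv)=\Lambda E_j(v).$$

Therefore, for $v,v'$ as in the definition of $C_{l+1}$,

$$E_j(v+Tv')\ge E_j(v+2Rv')\ge0,\qquad E_{j'}(v+Tv')\ge\frac{\Lambda}{2R}E_j(v+2Rv')\ge0 .$$

The only remaining index is $2^l-1$, whose inequality is imposed in the definition. Take $C(\mu,\Gamma)=C_p$. ∎

The next lemma obtains $d^2$ free parameters from only $2d+1$ of these cones. The arrangement is modelled on the polynomial evaluation scheme of Paterson and Stockmeyer [15]. For an integer $d\ge1$, put

$$\Delta=(4\cdot3^d)^M,\qquad W=3^{dM}\Delta^{\tau(M)}.$$

For a $d\times d$ matrix $\xi$, define

$$H_i(\xi)=2dW\sum_{k=1}^d2^{ki}+\Delta^{\tau(i)}\sum_{k,q=1}^d\xi_{kq}\,(2^k3^q)^i . \tag{3}$$

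**LEMMA 2.** *Let $\xi\in[1,2]^{d\times d}$ and $\Gamma\ge2^{(d+3)M}$. The sequence $\Gamma^{\tau(i)}H_i(\xi)$ is carried by the projection of a homogeneous linear system with $O(dp)$ non-negative variables and constraints and $O(d^2+dp)$ non-zero coefficients. The solutions with $t\le1$ form a bounded set. On this set $y/\Gamma^{\tau(M)}$ is bounded independently of $\Gamma$ and $\xi$.*

*Proof.* Take the system

$$(t,u,y_k)\in C(2^k,\Gamma),\qquad k=1,\dots,d+1,$$

$$\Big(\sum_{k=1}^d\xi_{kq}y_k,\ \sum_{k=1}^d\xi_{kq}y_{k+1},\ y_q'\Big)\in C(3^q,\Delta),\qquad q=1,\dots,d,$$

$$y=2dW\sum_{k=1}^dy_k+\sum_{q=1}^dy_q'.$$

The counts and the bounds follow from Lemma 1.

For (a), take $(t,u)=(1,2^i)$ and $y_k=2^{ki}\Gamma^{\tau(i)}$. Then $y_{k+1}=2^iy_k$. So the second line holds with $y_q'=3^{qi}\Delta^{\tau(i)}\sum_k\xi_{kq}y_k$, and this gives $y=\Gamma^{\tau(i)}H_i(\xi)$. Call this solution number $i$.

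For (b), fix $j$. The $j$-th inequality of $C(3^q,\Delta)$ has the form

$$y_q'\ge s\sum_k\xi_{kq}y_{k+1}-r\sum_k\xi_{kq}y_k,\qquad s\ge0,\quad 0\le r\le W.$$

Substitute these $d$ inequalities in the expression for $y$. Since $\sum_q\xi_{kq}\le2d$, we find that $y$ is at least a linear form in $y_1,\dots,y_{d+1}$ with non-negative coefficients. Now substitute the $j$-th inequality of each $C(2^k,\Gamma)$. This bounds $y$ below by a linear form in $(t,u)$.

Every inequality used is an equality at solutions number $j$ and $j+1$. The form is therefore the one required in (b). ∎

### Construction

Assume that $\alpha$ is not constant. Interchanging the criteria if necessary, we may suppose that $\partial\alpha/\partial z_2\ne0$ somewhere. Choose a segment $\{\hat z\}\times[a_0,a_0+2\rho]\subset U$, with $\rho>0$, on which $\sigma(a)=1/\alpha(\hat z,a)$ satisfies $|\sigma'(a)|\ge\gamma>0$.

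Given $w\ge1$, let $d=\lceil\sqrt w\,\rceil$. The instance depends on a large number $\Gamma$ and on a parameter

$$(a,\xi^+,\xi^-)\in\Omega=[a_0,a_0+\rho]\times[1,2]^{2d^2}.$$

Until Theorem 1, a *constant* is a positive number that may depend on $g,p,w$, but not on $\Gamma$ or the parameter.

Take two copies of the system of Lemma 2, with matrices $\xi^\pm$ and variables $(t^\pm,u^\pm,y^\pm)$. Add the constraint $t^++t^-\le1$. Put

$$X=u^+-u^-,\qquad f=(y^++y^-)/\Gamma^{\tau(M)},$$

$$z_1=\hat z+hX,\qquad z_2=a-h\sigma(a)X-hf .$$

Since $|X|$ and $f$ are bounded by constants, we can choose the constant $h$ so small that $Z\subset U$. Slack variables, and one variable fixed at 1, put the instance in the form (P).

Let $\varepsilon_i=\Gamma^{\tau(i)-\tau(M)}$. Thus $\varepsilon_M=1$ and $\varepsilon_{i-1}\le\varepsilon_i/\Gamma$. The set $Z$ contains $z^*=(\hat z,a)$ and, for $0\le i<M$, the two *points of level $i$*,

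$$z^{\pm,i}=\big(\hat z\pm h2^i,\ \ a\mp h2^i\sigma(a)-h\varepsilon_iH_i(\xi^\pm)\big). \tag{4}$$

Let $H$ be a constant that bounds all the $H_i$ on $[1,2]^{d\times d}$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

### Validity of Construction

**LEMMA 3.**

(i) *Every efficient extreme point of $Z$ is $z^*$ or one of the points (4).*

(ii) *The point $z^*$ is the unique optimal solution of (P), and it is not in the convex hull of the points (4).*

(iii) *Let $1\le i\le M$. If a call with multiplier $\lambda$ returns $z^*$ or a point of level less than $i-1$, then*

$$|1/\lambda-\sigma(a)|\le2H\varepsilon_i/\Gamma. \tag{5}$$

*Proof.* (i) By the observation following (b), every point of $Z$ lies on or vertically below a convex combination of the listed points. In this combination $z^*$ has weight $1-t^+-t^-$. An efficient point must equal the combination, and an efficient extreme point must be one of the listed points.

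(ii) We have $\sigma(a)z_1+z_2=\sigma(a)\hat z+a-hf$. Also $f>0$ unless $t^+=t^-=0$, in which case $z=z^*$. So $z^*$ is the unique maximiser of this linear function on $Z$. Since $\nabla g(z^*)$ is a positive multiple of $(\sigma(a),1)$, both assertions follow, the first by (1).

(iii) The multiplier 0 returns a point of level $M-1$, so $\lambda>0$. Then $L(\lambda)$ maximises $\nu X-f$, where $\nu=1/\lambda-\sigma(a)$. The returned point has $|X|\le2^{i-2}$ and $f\ge0$. Compare it with the point of level $i-1$ whose $X$ has the sign of $\nu$. This gives

$$|\nu|2^{i-2}\ge|\nu|2^{i-1}-H\varepsilon_{i-1}.$$

Hence $|\nu|\le2H\varepsilon_{i-1}\le2H\varepsilon_i/\Gamma$. ∎

We now show that a formula can rarely satisfy (5). The idea of hiding a number behind a Vandermonde system is that of secret sharing (Shamir [18]).

**LEMMA 4.** *Let $1\le i\le M$ and let $F$ be a formula with at most $w$ arguments. Assign to each argument a sign and a level at least $i$, and let $\lambda$ be the value of $F$ at the corresponding points (4). The set $B$ of parameters in $\Omega$ for which (5) holds has volume at most $\kappa_0/\Gamma$. The constant $\kappa_0$ does not depend on $F$, on $i$ or on the assignment.*

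*Proof.* Let $J^+$ and $J^-$ be the sets of levels used with the two signs. Each has at most $d^2$ elements.

The linear parts of the affine functions $H_j$, $j\in J^+$, are linearly independent. Indeed, by (3) a dependence would give a non-zero polynomial with at most $d^2$ terms that vanishes at the $d^2$ distinct positive numbers $2^k3^q$. Descartes' rule of signs forbids this. The same holds for $J^-$.

Fix right inverses of these two linear maps. There are finitely many possible sets $J^\pm$, and (3) does not involve $\Gamma$. So the norms of the inverses are bounded by a constant.

For $0\le\delta\le\rho$, use the inverses to define matrices $\zeta^\pm$, depending only on $a$ and $\delta$, such that

$$H_j(\xi^\pm+\zeta^\pm)-H_j(\xi^\pm)=\frac{\delta\mp h2^j[\sigma(a+\delta)-\sigma(a)]}{h\varepsilon_j}\qquad(j\in J^\pm).$$

Let

$$\Phi_\delta(a,\xi^+,\xi^-)=(a+\delta,\ \xi^++\zeta^+,\ \xi^-+\zeta^-).$$

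This map preserves volume, because it translates $a$ and, for each fixed $a$, translates the other coordinates. It also leaves unchanged the expressions (4) for all the arguments of $F$.

The function $\sigma$ is Lipschitz, and $\varepsilon_j\ge\varepsilon_i$ for $j\in J^\pm$. So the entries of $\zeta^\pm$ are bounded in absolute value by a constant times $\delta/\varepsilon_i$. Hence there is a constant $\kappa_1\le\rho$ such that

$$\Phi_\delta(\Omega)\subset\Omega'=[a_0,a_0+2\rho]\times[0,3]^{2d^2}\qquad\text{for }0\le\delta\le\kappa_1\varepsilon_i .$$

Let $\delta$ run through the multiples of $5H\varepsilon_i/(\gamma\Gamma)$ in this range. There are more than $\kappa_1\gamma\Gamma/(5H)$ of them.

We claim that the corresponding sets $\Phi_\delta(B)$ are disjoint. Suppose two parameters in $B$, with first coordinates $a$ and $a'$, have the same image under $\Phi_\delta$ and $\Phi_{\delta'}$ respectively. They give the same arguments to $F$, and hence the same $\lambda$. By (5),

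$$\gamma|\delta-\delta'|=\gamma|a-a'|\le|\sigma(a)-\sigma(a')|\le4H\varepsilon_i/\Gamma .$$

This forces $\delta=\delta'$, proving the claim. Therefore $\operatorname{vol}B\le5H\operatorname{vol}\Omega'/(\kappa_1\gamma\Gamma)$. ∎

**THEOREM 1.** *There are absolute constants $\kappa_2,\kappa>0$ such that the following statements hold for every $g$ with non-constant $\alpha$.*

(i) *Let $w,p\ge1$ and let $\mathcal F$ be a finite set of formulas with at most $w$ arguments. There is an instance with at most $\kappa_2p\sqrt w$ variables and equations, and of size at most $\kappa_2(w+p\sqrt w)$, with the following property. It is not solved by any sequence of $2^p$ calls whose multipliers are values of formulas in $\mathcal F$ at points returned earlier.*

(ii) *If $1\le w\le\kappa N$, every $w$-point method needs more than $2^{\kappa N/\sqrt w}$ calls on some instance of size at most $N$.*

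*If $g$ is a rational function with rational coefficients and the formulas are semialgebraic, the instances can be taken rational.*

*Proof.* (i) The bounds on the dimensions and the size follow from Lemma 2. Apply Lemma 4 to all $F\in\mathcal F$, all $i$ and all assignments of signs and levels. This gives at most $|\mathcal F|M(2M)^w$ sets $B$, a number independent of $\Gamma$. For large $\Gamma$ their union has smaller volume than $\Omega$. Choose a parameter outside the union.

Let $1\le t\le M$, and suppose all points returned before call $t$ have level at least $i=M-t+1$. This is vacuous for $t=1$. By the choice of the parameter, the multiplier of call $t$ violates (5). By Lemma 3 (i) and (iii), the call returns one of the points (4), of level at least $M-t$.

By induction, the first $M$ calls return only points (4). By Lemma 3 (ii), they do not solve (P).

(ii) Take $\kappa=1/(4\kappa_2)$ and $p=\lfloor N/(2\kappa_2\sqrt w)\rfloor$. Then $p\ge\kappa N/\sqrt w\ge1$ and $\kappa_2(w+p\sqrt w)\le N$. Apply (i) to the union of the sets of formulas for the first $2^p$ calls.

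For the last assertion, take $\hat z,h,\Gamma$ rational. The parameters outside the sets $B$ now form a semialgebraic set of positive volume. Such a set has an interior point, and hence a rational point. At that point $\sigma(a)$ is rational too. ∎

### Special Case: The Chord Rule and Dinkelbach's Method

For these two rules no perturbation is needed, and the instances are explicit.

**THEOREM 2.** *For each $p\ge1$ there is an integer instance of size $O(p)$, with $g=z_1z_2$, on which Algorithm 1 of [16] performs $2^p$ iterations and visits all $2^p+1$ efficient extreme points. The optimum is the midpoint of an end edge of the frontier. On the same polytope there is a linear fractional objective for which Dinkelbach's method, started at the other end, performs at least $2^p$ iterations, with or without the look-ahead of [4].*

*Proof.* Let $\Gamma=4^M$, $Y_i=\Gamma^{\tau(i)}$ and $D=Y_{M-1}$. Take the constraints $(t,u,y)\in C(1,\Gamma)$ and $t\le1$, with denominators cleared. Let

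$$z_1=D+u,\qquad z_2=D+1-y .$$

In the $(u,y)$ plane the frontier joins the origin to the points $Q_i=(2^i,Y_i)$ in order. Its slopes are $1<s_0<s_1<\cdots$. In particular $y\ge u$, so $g\le(D+u)(D+1-u)$. The optimum is therefore at $u=y=1/2$.

Let $i\ge1$. The edge to the right of $Q_{i-1}$ has slope greater than $Y_i/2^i$. The edge to its left has slope at most $4Y_{i-1}/2^i\le Y_i/2^{i+2}$. Hence

$$y-\eta u\ \text{ is minimised only at }Q_{i-1}\quad\text{whenever }Y_i/2^{i+1}\le\eta\le Y_i/2^i. \tag{6}$$

Algorithm 1 starts with $Q_{M-1}$ and the origin. The origin is its incumbent, and no $Q_i$ has a larger value of $g$. By (6), the chord from the origin to $Q_i$ yields $Q_{i-1}$, which replaces $Q_i$ in Step 2 of that algorithm. The iterations end only after the chord from the origin to $Q_0$ has been tested. This makes $M$ iterations.

Now minimise $y/(u+1)$, whose optimal value is 0. Its value at $Q_i$ is $\eta_i=Y_i/(2^i+1)$. Dinkelbach's method minimises $y-\eta_i(u+1)$, so by (6) it moves from $Q_i$ to $Q_{i-1}$. Finally it moves from $Q_0$ to the origin.

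The look-ahead of [4] tries $2\eta_{i-1}-\eta_i$ in place of $\eta_{i-1}$, and discards it if it has passed the optimal value. Here it is always negative, so it is always discarded. ∎

Geoffrion's walk, started at the origin, finds the optimum of $z_1z_2$ on the first edge it examines.

## 3. Polynomially Many Calls with $N$ Points

In this section, we show that the range $w\le\kappa N$ in Theorem 1 is best possible up to the value of $\kappa$. The method bisects a finite list of multipliers that it can predict algebraically. A point that it could not predict lowers the dimension of the set of possible data.

### Preliminary Results

A *pattern* specifies the dimensions, each at most $N$, and the positions of at most $N$ possibly non-zero entries in $A,b,c_1,c_2$. We regard these entries as coordinates of a vector $\theta\in\mathbb C^N$.

A *basis* $\beta$ is a choice of a square submatrix of $A$, possibly empty. Let $D_\beta(\theta)$ be its determinant. By Cramer's rule, the criterion vector of the associated basic solution is $G_\beta(\theta)/D_\beta(\theta)$, where $G_\beta$ is a pair of polynomials. All these polynomials have degree at most $N+1$.

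Every extreme point of $Z$ is the image of a vertex of $K$. So it equals $G_\beta(\theta^*)/D_\beta(\theta^*)$ for the true pattern, the true data $\theta^*$, and some $\beta$ with $D_\beta(\theta^*)\ne0$.

Let $S=(e_1,\dots,e_k)$ be a list of points of $R^2$. A pattern and bases $\beta_1,\dots,\beta_k$ define the algebraic set

$$V=\{\theta\in\mathbb C^N:\ G_{\beta_j}(\theta)=e_jD_{\beta_j}(\theta),\ j=1,\dots,k\}. \tag{7}$$

We say that $S$ *predicts* $z\in R^2$ if there are such a set $V$, an irreducible component $V'$ of it, and a basis $\beta$ of the same pattern, for which

$$G_\beta=zD_\beta\ \text{ on }V',\qquad D_\beta\not\equiv0\ \text{ on }V'.$$

A *predicted multiplier* is a finite positive chord multiplier of two predicted points.

**LEMMA 5.** *A list of length $k\le N$ has at most $2^{O(N^2)}$ predicted multipliers. The $j$-th smallest of them, taken to be 0 if there are fewer than $j$, is a semialgebraic function of the list.*

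The proof is given in the Appendix.

**LEMMA 6.** *Let $e_1,\dots,e_k$ be extreme points of $Z$ such that no $e_j$ is predicted by $(e_1,\dots,e_{j-1})$. Then $k\le N$.*

*Proof.* Use the true pattern, and bases $\beta_j$ that give $e_j$ at $\theta^*$. Let $V_j$ be the set (7) for the first $j$ points, with $V_0=\mathbb C^N$. Each $V_j$ contains $\theta^*$.

Let $V''$ be a component of $V_j$ through $\theta^*$. It lies in a component $V'$ of $V_{j-1}$. Since $D_{\beta_j}(\theta^*)\ne0$ and $e_j$ is not predicted, the equation $G_{\beta_j}=e_jD_{\beta_j}$ fails somewhere on $V'$. It holds on $V''$, so $\dim V''<\dim V'$.

By induction, every component of $V_j$ through $\theta^*$ has dimension at most $N-j$. Taking $j=k$ proves the lemma. ∎

### Algorithm

*Step 0:* Set $\lambda^-=0$ and $\lambda^+=\infty$. Call with these multipliers to obtain $z^-$ and $z^+$. Let $S$ be empty.

*Step 1:* If $S$ has no predicted multiplier strictly between $\lambda^-$ and $\lambda^+$, go to Step 2. Otherwise call with a median $\lambda$ of those multipliers, obtaining $z$.

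- If $\alpha(z)=\lambda$, stop with $z$.
- If $\alpha(z)>\lambda$, set $(\lambda^-,z^-)=(\lambda,z)$ and repeat Step 1.
- If $\alpha(z)<\lambda$, set $(\lambda^+,z^+)=(\lambda,z)$ and repeat Step 1.

*Step 2:* If $z^-$ and $z^+$ have equal objective values in $L(\lambda^-)$ or in $L(\lambda^+)$, stop with the best point of the segment joining them.

*Step 3:* Append to $S$ one of $z^-,z^+$ that $S$ does not predict. Go to Step 1.

### Validity of Algorithm

**THEOREM 3.** *The algorithm is an $N$-point method with semialgebraic formulas. It solves every instance of size at most $N$ with $O(N^3)$ calls.*

*Proof.* At all times $\lambda^-<\lambda^+$, the point $z^\pm$ is optimal for $L(\lambda^\pm)$, and

$$\alpha(z^-)>\lambda^-,\qquad\alpha(z^+)<\lambda^+ .$$

A stop in Step 1 is correct by the remark following (1).

Consider a stop in Step 2 with equal values in $L(\lambda^-)$; the other case is symmetric. Then $z^+$ is optimal for every multiplier in $[\lambda^-,\lambda^+]$. If $\alpha(z^+)\ge\lambda^-$, it is optimal for $L(\alpha(z^+))$, and so for (P). Otherwise, by continuity, some point of the segment has $\alpha=\lambda^-$. That point is optimal for $L(\lambda^-)$, and so for (P).

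If Step 3 is reached, $z^-$ is strictly better than $z^+$ in $L(\lambda^-)$ and strictly worse in $L(\lambda^+)$. Their chord multiplier therefore lies strictly between $\lambda^-$ and $\lambda^+$. Since Step 1 has ended, this multiplier is not predicted. So one of the two points is not predicted, and Step 3 can be carried out.

By Lemma 6, $S$ never has more than $N$ points. While $S$ is unchanged, each call at least halves the number of predicted multipliers in the open interval. By Lemma 5 there are $O(N^2)$ calls for each of at most $N+1$ lists. Every multiplier is $0$, $\infty$, or the value of one of the finitely many formulas of Lemma 5. ∎

## 4. Discussion

Theorem 2 shows that the advantage over Geoffrion's method expected in [16] can be reversed by an exponential factor in the number of frontier points examined. Theorem 1 shows that the exponential worst case is not peculiar to the chord formula. On its instances, no permitted call advances by more than one level. Together with Theorem 3 it locates the change in behaviour: formulas in $\kappa N$ points need $2^{\Omega(\sqrt N)}$ calls, while formulas in $N$ points need only $O(N^3)$.

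The lower bound survives two changes of the model. First, the formulas may depend measurably on a random seed, provided their number is bounded. Lemma 4 is uniform in $F$, so Fubini's theorem gives an instance on which the conclusion holds with probability as near 1 as we wish. Second, a method might announce $z^*$ as the value of one of finitely many Borel functions of $w$ returned points. One further call, with multiplier $\alpha(z^*)$, would then return $z^*$. So this saves at most one call.

The coefficients of our instances are very long. Those of Theorem 2 have $O(6^p)$ bits. The results therefore exclude strongly polynomial bounds, and do not conflict with bounds that are polynomial in the length of rational data. In this respect they resemble the lower bounds for interior point methods in [1, 2]. Marsden, Sharan, Sidford and Valiant [12] proved a different trade-off, between bits of memory and first-order queries in high-dimensional convex optimisation, with a polynomial gap in the number of queries.

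Theorem 1 does not cover multipliers computed directly from the entries of the data, as in Megiddo's parametric search [13]. Earlier multipliers may be used in a formula, but the points from which they were computed count towards $w$. So a recursion through which every earlier point influences the next multiplier is not covered in general. This is why the look-ahead method was treated separately. No lower bound is claimed for totally unimodular $A$.

Theorem 3 counts only calls, in the spirit of Grigoriev's bound [8] on branchings when arithmetic is free. We do not know whether the work between calls can also be made polynomial. Nor do we know whether the bound $2^{\Omega(\sqrt N)}$ for $w=\kappa N$ can be raised to $2^{\Omega(N)}$.

## APPENDIX

**Proof of Lemma 5**

We use Bézout's inequality [9]: the common zero set in $\mathbb C^N$ of $s$ polynomials of degree at most $e$, where $e\ge1$, has at most $e^s$ irreducible components. Thus each set (7) has at most $(N+1)^{2N}$ components.

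There are at most $(N+1)^{O(N)}$ patterns. Each has at most $4^N$ bases, so there are at most $4^{N(N+1)}$ choices of $\beta_1,\dots,\beta_k,\beta$. A pattern, a choice of bases and a component predict at most one point. Hence there are $2^{O(N^2)}$ predicted points, and $2^{O(N^2)}$ pairs of them.

Next, fix $V$ and $\beta$. We claim that some component of $V$ predicts $z$ through $\beta$ if and only if the following condition holds:

> There is $\theta\in V$ with $D_\beta(\theta)\ne0$ such that $G_\beta=zD_\beta$ on a Euclidean neighbourhood of $\theta$ in $V$.

If a component $V'$ predicts $z$, choose $\theta\in V'$ outside the other components and outside the zero set of $D_\beta$. This is possible because $V'$ is irreducible. Conversely, suppose the condition holds and take a component $V'$ through $\theta$. A non-empty Euclidean open subset of an irreducible complex variety is Zariski dense in it. So $G_\beta=zD_\beta$ on all of $V'$, which proves the claim.

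After identifying $\mathbb C^N$ with $R^{2N}$, the condition is a first-order statement over the reals in $S$ and $z$. So is the statement that a given number is the $j$-th smallest predicted multiplier. By the Tarski-Seidenberg theorem, sets defined by such statements are semialgebraic. This proves the lemma. ∎
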